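# A Short Proof of Fixed-Time Economic Dispatch with Kron's Transmission Losses, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tripathi, Jain and Behera state that their partially distributed algorithm solves the economic dispatch problem with Kron's losses in a fixed time. The statement is false as printed: two-generator examples show that both the algorithm and one hypothesis must be corrected. We make the corrections, keep the communication topology, and prove the full conclusion. Power balance holds at every instant, and the exact optimum is reached within a time independent of the initial state. The proof consists of one completed square and one scalar integration. For small losses, we also show that the uncorrected algorithm settles in a fixed time, and we bound its excess cost.

## I. Introduction

### A. Motivation and Literature Survey

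In the economic dispatch problem (EDP), generators must cover a demand at the least total cost. Without losses, this can be done by exchanging power along a graph until the marginal costs agree [2], [3]. Chen and Li [4] gave such a scheme that converges in fixed time in the sense of Polyakov [5], and [6] treats time-varying graphs. Garg and Panagou [7] showed that a Polyak–Łojasiewicz inequality suffices for fixed-time convergence of suitably rescaled gradient flows.

Losses make the balance constraint nonlinear. Lee and Shim [8] handle separable losses by duality and approach the optimum as a coupling gain grows. The recent controller in [9] optimizes with the realized loss held fixed. The closest work is that of Tripathi, Jain and Behera [1], whose Theorem 1 asserts exact fixed-time optimality for Kron's nonseparable loss formula. We know of no other proof of that assertion.

The argument in [1] expresses the cost in auxiliary variables, expands its derivative in a series, and estimates its Hessian through several auxiliary matrices. Three steps are not exact:

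- Equation (13) there omits the dependence of one generator's loss on the other outputs.
- Equation (16) truncates the series.
- Equation (33) treats an entrywise matrix inequality as an inequality between quadratic forms.

Section IV shows that the statement itself fails, so it cannot be proved literally. We prove a corrected statement.

### B. Contributions

i) Theorem 1 gives the whole conclusion of [1, Theorem 1], for general strongly convex costs and the full Kron formula. It uses corrected forms of the two loss terms in the algorithm and of the assumption on the loss coefficients. The corrected assumption does not follow from the original one.

ii) The proof compares two feasible dispatches directly. Since the loss is quadratic, subtracting their balance equations gives an exact identity. This identity replaces the series, the Hessian in auxiliary variables, the five-part matrix lemma and Weyl's theorem used in [1]. No fixed-time stability theorem is invoked.

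iii) Theorem 2 states what can be proved for the algorithm as printed.

Several ingredients are borrowed. Measuring progress by the cost gap follows [1], [4], [7]. Bounding that gap by completing a square is the usual derivation of the Polyak–Łojasiewicz inequality, applied here to a Lagrangian. Penalty factors are classical [10], and integrating marginal losses is the idea of incremental loss allocation [11]. The Appendix uses a function of Lur'e–Postnikov type; see [12] for its use in finite-time stability.

### C. Paper Structure

Section II sets up the problem. Section III contains the algorithm and the main proof. Section IV gives the counterexamples and evaluates the settling time for the data of [1]. Section V concludes.

*Notations.* The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbf 1$ is the all-ones vector. We write $\operatorname{sig}^\mu(x)=|x|^\mu\operatorname{sign}(x)$, and scalar functions act on vectors entrywise. A connected undirected graph on $N\ge2$ nodes has weights $a_{ij}$, Laplacian $\mathcal L$, and smallest positive Laplacian eigenvalue $\phi_2$. If $\bar y$ is the mean of the entries of $y\in\mathbb R^N$, then

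$$\mathbf 1^T\mathcal L=0,\qquad \phi_2\|y-\bar y\mathbf 1\|\le\|\mathcal Ly\|.\tag{1}$$

## II. Kron's Formula, Problem Description, and Preliminary Results

### A. Transmission Losses

Let $P_i$ be the output of generator $i$. Kron's formula is

$$P_L=\sum_iP_{Li},\qquad P_{Li}=\sum_jP_i\mathcal B_{ij}P_j+\mathcal B_{i0}P_i+\mathcal B_{00_i},$$

where $\mathcal B=[\mathcal B_{ij}]$ is symmetric with eigenvalues $b_1\le\dots\le b_N$. We put

$$w_i=1-\frac{\partial P_L}{\partial P_i}.$$

### B. Problem Formulation

For a constant demand $D=\sum_iD_{i0}$, the EDP is

$$\min\ C(P)=\sum_iC_i(P_i)\quad\text{subject to}\quad \mathbf 1^TP=D+P_L(P).\tag{2}$$

A dispatch satisfying the constraint is *feasible*. We retain the standing convention of [1] that outputs are nonnegative, both in (2) and along the trajectories considered.

### C. Some Preliminary Results

Fix $k_1,k_2>0$ and $0<\mu<1<\nu$, and define

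$$\varphi(x)=k_1\operatorname{sig}^\mu(x)+k_2\operatorname{sig}^\nu(x),\qquad \psi(s)=k_1s^\mu+k_2N^{\frac{1-\nu}2}s^\nu .$$

For $e\in\mathbb R^N$, monotonicity of $p$-norms gives $\sum_i|e_i|^{1+\mu}\ge\|e\|^{1+\mu}$. Hölder's inequality gives $\sum_i|e_i|^{1+\nu}\ge N^{(1-\nu)/2}\|e\|^{1+\nu}$. Hence

$$e^T\varphi(e)\ge\|e\|\,\psi(\|e\|).\tag{3}$$

Splitting the following integral at $s=1$ gives

$$T_0:=\int_0^\infty\frac{ds}{\psi(s)}\le\frac1{k_1(1-\mu)}+\frac{N^{\frac{\nu-1}2}}{k_2(\nu-1)}.\tag{4}$$

**Lemma 1.** Let $c>0$ and let $r:[0,\infty)\to[0,\infty)$ be nonincreasing. Suppose that wherever $r>0$, it is continuously differentiable with $\dot r\le-c\,\psi(r)$. Then $r(t)=0$ for $t\ge T_0/c$.

*Proof.* If $r(t)>0$, then $r>0$ on $[0,t]$, and $ct\le\int_{r(t)}^{r(0)}ds/\psi(s)<T_0$. ∎

## III. Main Results

The original and the corrected algorithm both have the form

$$\begin{aligned}
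\lambda_i&=C_i'(P_i),\qquad y_i=H_i\lambda_i,\\
\dot z_i&=-\varphi\Big(\sum_ja_{ij}(y_j-y_i)\Big),\\
P_i&=\sum_ja_{ij}(z_j-z_i)+D_{i0}+\ell_i ,
\end{aligned}\tag{5}$$

where $H_i$ is a weight and $\ell_i$ is the share of the loss assigned to generator $i$. The choice in [1] is

$$H_i=1+\frac{\partial P_{Li}}{\partial P_i},\qquad \ell_i=P_{Li}(P).\tag{6}$$

The corrected choice is

$$H_i=\frac1{w_i},\qquad \dot\ell_i=\frac{\partial P_L}{\partial P_i}\dot P_i,\qquad \ell_i(0)=P_{Li}(P(0)).\tag{7}$$

Write $e=\mathcal Ly$, so that $\dot z=\varphi(e)$. Under (7), differentiating the last line of (5) gives the explicit dynamics

$$\dot P_i=-H_i\,[\mathcal L\varphi(e)]_i.\tag{8}$$

A *solution* means a continuously differentiable solution on $[0,\infty)$. We do not need uniqueness, and Remark 3 discusses existence.

**Remark 1.** The choices (6) and (7) have the same initial states and require the same communication. Equation (8) is the relation that [1, eq. (16)] obtains by approximation, and (7) makes it exact. If $\mathcal B$ is diagonal, the two loss shares coincide and only the weight changes.

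**Assumption 1** (Network topology). The outputs are known to all generators. The variables $y_i,z_i$ are exchanged over a connected undirected graph.

**Assumption 2** (Cost function). Each $C_i$ is twice continuously differentiable, with $C_i''\ge\sigma>0$.

**Assumption 3** ($\mathcal B$-loss coefficients). There is a constant $m>0$ such that, at every dispatch visited,

- **(B1)** $0\le\partial P_L/\partial P_i<1$ for all $i$;
- **(B2)** $\sigma+2\bar y\,b_1\ge m$ if $\bar y\ge0$, and $\sigma+2\bar y\,b_N\ge m$ if $\bar y<0$.

**Remark 2.** In place of Assumption 3, [1] requires $\mathcal B_{ij}\ge0$, a lower bound $C_i'\ge\delta$ with $\delta\ne0$, and the following conditions, where $\rho=\min_i\mathcal B_{i0}$:

- **(A1)** $0\le\partial P_{Li}/\partial P_i<1$ for all $i$;
- **(A2)** $(1+\rho)\sigma+\delta b_1>0$ if $\delta>0$, and $(1+\rho)\sigma+\delta b_N>0$ if $\delta<0$.

Condition (B1) is (A1) for the total loss, and the two agree when $\mathcal B$ is diagonal. Given (B1), condition (B2) holds automatically with $m=\sigma$ if the loss is convex and the marginal costs are nonnegative. It also admits indefinite $\mathcal B$. Example 2 shows that (A2) cannot take its place.

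The loss enters the cost estimate only through the next lemma.

**Lemma 2.** Let $P,Q$ be feasible and let Assumption 2 hold. Let $\theta\in\mathbb R$ be such that all eigenvalues of $\sigma I+2\theta\mathcal B$ are at least $m>0$. Put $d=Q-P$ and $g=\lambda(P)-\theta w(P)$. Then

$$C(Q)-C(P)\ \ge\ g^Td+\frac m2\|d\|^2\ \ge\ -\frac{\|g\|^2}{2m}.\tag{9}$$

*Proof.* Subtracting the two balance equations gives $\mathbf 1^Td=\nabla P_L(P)^Td+d^T\mathcal Bd$, that is,

$$w^Td=d^T\mathcal Bd.$$

By strong convexity and this identity,

$$C(Q)-C(P)\ge\lambda^Td+\frac\sigma2\|d\|^2=g^Td+\frac12d^T(\sigma I+2\theta\mathcal B)d.$$

This gives the first inequality. The second is $\|g+md\|^2\ge0$. ∎

**Theorem 1.** Under Assumptions 1–3, every solution of (5), (7) is feasible at all times. It equals the unique global minimizer of (2) for all $t\ge T_s$, where

$$T_s=\frac{T_0}{m\phi_2^2}\le\frac1{m\phi_2^2}\left[\frac1{k_1(1-\mu)}+\frac{N^{\frac{\nu-1}2}}{k_2(\nu-1)}\right].\tag{10}$$

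*Proof.* By (7), $\sum_i\ell_i$ and $P_L$ have the same initial value and the same derivative. Summing the last line of (5) therefore shows that $P(t)$ is feasible. By (8) and (3),

$$\frac{d}{dt}C(P)=-y^T\mathcal L\varphi(e)=-e^T\varphi(e)\le-\|e\|\,\psi(\|e\|).\tag{11}$$

Fix any feasible $Q$. By (B2), Lemma 2 applies with $\theta=\bar y$. Then $g_i=w_i(y_i-\bar y)$, and $0<w_i\le1$ by (B1). So (1) gives $\|g\|\le\|e\|/\phi_2$, and (9) yields

$$r:=\sqrt{2m\phi_2^2\,\max\{C(P)-C(Q),\,0\}}\ \le\ \|e\|.$$

By (11), $r$ is nonincreasing, and wherever $r>0$,

$$r\dot r=m\phi_2^2\,\frac d{dt}C(P)\le-m\phi_2^2\,r\,\psi(r).$$

Lemma 1 now gives $C(P(t))\le C(Q)$ for all $t\ge T_s$. Since $Q$ was arbitrary, $P(t)$ is a global minimizer at these times.

The cost is thus constant on $[T_s,\infty)$, so (11) forces $e=0$ there, and hence $g=0$. The first inequality in (9) then shows that the minimizer is unique. ∎

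**Remark 3.** The hypotheses on the trajectory can be checked in advance. By (11), a solution stays in the connected component $\Omega$ of $\{P\text{ feasible}:C(P)\le C(P(0))\}$ that contains $P(0)$. This set is compact by strong convexity. Suppose that Assumption 3 and $P_i>0$ hold on $\Omega$. Then (8) has a continuous right-hand side near $\Omega$. Solutions therefore exist by Peano's theorem, extend to $[0,\infty)$, and all satisfy Theorem 1.

**Remark 4.** The bound in [1, eq. (40)] is written in terms of $\gamma=(1+\rho)\tau_1\phi_2^2$. Here $\tau_1$ is the least eigenvalue of an auxiliary matrix and is close to $\sigma$ for small losses. Splitting the integral (4) at $s=(\gamma/\sqrt2)^{1/2}$ shows that $T_s$ is at most $(1+\rho)\tau_1/(4m)$ times that bound. For small losses this factor is about $1/4$.

We now return to the original loss share $\ell_i=P_{Li}$. The next result is not needed for Theorem 1. Define

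$$K=\Big[\frac{\partial P_{Li}}{\partial P_j}\Big],\qquad \Delta=\operatorname{diag}\{H_iC_i''\},\qquad \Gamma=\Big[\lambda_i\frac{\partial H_i}{\partial P_j}\Big].$$

**Theorem 2.** Let Assumptions 1 and 2 hold. Consider a solution of (5) with $\ell_i=P_{Li}$, using either the weight in (6) under (A1) or the weight $1/w_i$ under (B1). Suppose that, for a constant $m'>0$, one of the following holds along it:

- (a) $\mathcal B$ is diagonal, $\mathcal B_{ii}\ge0$ and $\lambda_i\ge0$ for all $i$, and $m'=\sigma$;
- (b) $\|K\|<1$ and $\|\Delta K+\Gamma\|\le(\sigma-m')(1-\|K\|)$.

Then $P(t)$ is always feasible. For $t\ge(1+\nu)T_0/(m'\phi_2^2)$, it rests at a dispatch $P^\circ$ at which all $y_i$ have a common value $\eta$. If also the eigenvalues of $\sigma I+2\eta\mathcal B$ are at least $m>0$, then every feasible $Q$ satisfies

$$C(P^\circ)-C(Q)\le\frac{\eta^2}{2m}\sum_i\Big(\frac1{H_i(P^\circ)}-w_i(P^\circ)\Big)^2.\tag{12}$$

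The proof is in the Appendix. On any bounded range of outputs, (b) holds once the loss coefficients are small enough, because $K$ and $\Gamma$ tend to zero with them. For the algorithm of [1], the bound (12) is of second order in those coefficients. For $H_i=1/w_i$ it vanishes, so under these hypotheses it is enough to correct the weight alone.

## IV. Numerical Examples

The rest points of (5), (6) are exactly the feasible dispatches at which all $y_i$ agree. Indeed, if $P$ is constant, then $\mathcal L\varphi(e)=0$, so $e^T\varphi(e)=y^T\mathcal L\varphi(e)=0$ and $e=0$. Conversely, every feasible $P$ arises from some $z$, because the range of $\mathcal L$ is $\mathbf 1^\perp$, and $e=0$ makes this state stationary.

Examples 1 and 2 have $N=2$ and $a_{12}=1$.

**Example 1** (The algorithm must be corrected). Let

$$C_i=\tfrac12P_i^2+P_i,\qquad P_{L1}=\tfrac12P_1,\qquad P_{L2}=0,\qquad D=8.5.$$

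Here $\sigma=\delta=1$, $\mathcal B=0$ and $\rho=0$. All assumptions of [1] hold at every $P\ge0$, and so do (B1) and (B2). A rest point of (5), (6) satisfies

$$\tfrac12P_1+P_2=8.5,\qquad \tfrac32(P_1+1)=P_2+1.$$

The only one is $(4,\,6.5)$, which costs $39.625$. The feasible dispatch $(3,7)$ costs $39$. The algorithm therefore cannot settle at the optimum, and [1, Theorem 1] is false as stated.

**Example 2** (The hypothesis must be corrected). For $2<c\le3$, let

$$C_i=\tfrac12P_i^2+cP_i,\qquad P_{L1}=P_{L2}=\tfrac1{20}P_1P_2,\qquad D=6.4.$$

Conditions (A1) and (B1) hold on $[0,10)^2$. Condition (A2) reads $1-c/20>0$ and also holds.

Put $S=P_1+P_2$. Feasibility means $P_1P_2=10S-64$, and then

$$C=\tfrac12S^2-(10-c)S+64.$$

This is least at $S=10-c\in[7,8)$. That value is attained by positive outputs, since $10S-64>0$ and $S^2-4(10S-64)=(S-8)(S-32)>0$.

The feasible dispatch $(4,4)$ has $S=8$, so it is not optimal. By symmetry, however, it is a rest point under both (6) and (7). For $c=3$ it costs $40$, while $(1,6)$ costs $39.5$.

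Under (7), $\sigma+2\bar yb_1=(2-c)/6$ at $(4,4)$, and this tends to $0$ as $c\downarrow2$. So the positive constant in (B2) cannot be replaced by any negative one.

**Example 3** (The data of [1, Section IV]). There $N=4$, $D=600$, $k_1=k_2=5$, $\mu=\frac12$, $\nu=2$, $\sigma=0.164$ and $\phi_2\approx0.5858$. The remaining data satisfy

$$0<\mathcal B_{ij}\le1.612\cdot10^{-4},\qquad 0<\mathcal B_{i0}\le0.0025,\qquad \mathcal B_{00}=4,$$

$$b_1>-1.7\cdot10^{-5},\qquad 0<\lambda_i\le0.21P_i+3.47.$$

A total output of $700$ MW has a loss below $85$ MW and is therefore infeasible. A nonnegative solution of (5), (7) that starts below this total thus stays below it. In that range $0.77<w_i\le1$ and $0<\bar y<53$, so Assumption 3 holds with $m=0.162$. Theorem 1 gives $T_s<14.4$ s, compared with the bound of $154.47$ s reported in [1].

## V. Conclusion

The fixed-time optimality theorem of [1] does not hold as printed. It holds with exact penalty factors, incremental loss shares and Assumption 3. It then follows from the identity $w^Td=d^T\mathcal Bd$ and one scalar integration. For small losses, the original algorithm still settles in a fixed time, with the excess cost bounded by (12). As in [1], the dynamics do not enforce generation limits, and directed graphs are not covered.

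## Appendix

### A. Proof of Theorem 2

Summing the last line of (5) gives feasibility. Put $x=-\mathcal L\varphi(e)$. Differentiating (5) gives

$$\dot P=x+K\dot P,\qquad \dot y=(\Delta+\Gamma)\dot P.$$

Both weights satisfy $H_i\ge1$, so $\Delta_{ii}\ge\sigma$. We claim that $x^T\dot y\ge m'\|x\|^2$.

- In case (a), $I-K=\operatorname{diag}\{w_i\}$ with $0<w_i\le1$, and $\Gamma$ is diagonal and nonnegative. The claim follows from $\dot y_i=(\Delta_{ii}+\Gamma_{ii})x_i/w_i$.
- In case (b), it follows from $\dot y=\Delta x+(\Delta K+\Gamma)\dot P$ and $\|\dot P\|\le\|x\|/(1-\|K\|)$.

Let $W=\sum_i\int_0^{e_i}\varphi(s)\,ds$. By the claim,

$$\dot W=\varphi(e)^T\mathcal L\dot y=-x^T\dot y\le-m'\|x\|^2.$$

Define $r\ge0$ by $r\psi(r)=W$. It is nonincreasing, and it is continuously differentiable where it is positive.

Suppose that $r>0$, so that $e\neq0$. Since $\varphi$ is increasing, $e^T\varphi(e)\ge W=r\psi(r)$. Using this when $\|e\|\le r$, and (3) when $\|e\|\ge r$, gives the first inequality below. The rest follows from (1):

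$$\|e\|\,\psi(r)\le e^T\varphi(e)=-(y-\bar y\mathbf 1)^Tx\le\frac{\|e\|\,\|x\|}{\phi_2}.$$

Thus $\dot W\le-m'\phi_2^2\psi(r)^2$. Since $0<\frac{d}{dr}\big(r\psi(r)\big)\le(1+\nu)\psi(r)$, we obtain

$$\dot r\le-\frac{m'\phi_2^2}{1+\nu}\,\psi(r).$$

By Lemma 1, $e=0$ from the stated time onward. Then $x=0$, and $\dot P=0$ because $I-K$ is invertible. Finally, at $P^\circ$ we have $\lambda_i=\eta/H_i$, so Lemma 2 with $\theta=\eta$ gives (12). ∎
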